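# Stochastic volatility models with identical moments

Claude

*Autonomous unpublished manuscript*

We ask whether the moments of the returns identify a continuous-time stochastic volatility model without drift or leverage. In general they do not. We construct two stationary, ρ-mixing, positive volatility diffusions under which every polynomial in any number of returns has the same expectation, at every sampling interval, although the law of a single return is different. Their coefficients are explicit and piecewise smooth. They have jumps, but can be taken arbitrarily close, on compact sets, to those of a Heston model. The example comes from a one-parameter family of stationary mean reverting diffusions on the line which share all their mixed moments. Two further results delimit the phenomenon. For each $K$, uncountably many models with analytic coefficients and bounded volatility share their moments up to order $K$. On the other hand, among reversible Markov volatility models with moments of all orders, one whose semigroup maps $L^2$ into some $L^{2+\eta}$ is identified by the moments of the returns at a single sampling interval.

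*Keywords:* diffusion processes; hypercontractivity; identifiability; method of moments; mixing; moment problem; stochastic volatility

## 1. Introduction

The likelihood of a discretely observed stochastic volatility model is rarely tractable, and estimation often rests on moments. We consider a log-price $(Y_t)$ given by

$$\mathrm dY_t=\sigma_t\,\mathrm dB_t,\qquad Y_0=0,$$

where $(\sigma_t)$ is stationary, unobserved and independent of the Brownian motion $(B_t)$. In the main case, $V_t=\sigma_t^2$ solves

$$\mathrm dV_t=b(V_t)\,\mathrm dt+a(V_t)\,\mathrm dW_t.\tag{1}$$

The data are the returns $Z_i=\Delta^{-1/2}(Y_{i\Delta}-Y_{(i-1)\Delta})$, for a fixed $\Delta>0$.

Genon-Catalot, Jeantheau and Larédo (2000), hereafter GJL, showed that $(Z_i)$ is a hidden Markov model and proved limit theorems for empirical means of polynomials in consecutive returns. These yield $n^{1/2}$-consistent estimators whenever the parameters can be recovered smoothly from the limits, as GJL verify for two three-parameter families. The same identification step is needed for later methods built on moments, such as the prediction-based estimating functions of Sørensen (2000) with polynomial predictors. We study how far this step can go when all degrees, all lags and even all sampling intervals are allowed.

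Low orders are easy to match. A diffusion with a given linear drift can have an essentially arbitrary stationary density with the corresponding mean (Aït-Sahalia 1996; Bibby *et al.* 2005). Its mixed moments $\mathrm E(V_{t_1}\cdots V_{t_k})$ of order $k\leqslant3$ depend on that density only through three moments. Matching all orders is a different matter, since each order $k$ prescribes a function of $k-1$ variables and only the two functions $a,b$ are available. It is not enough that the marginal law be indeterminate, as the log-normal law is (Heyde 1963): we shall see that the exponential Ornstein–Uhlenbeck model is identified.

The closest earlier examples have jumps or discrete time. Kallsen and Krühner (2020) construct distinct, non-stationary Markov jump processes with the same moments. The $q$-Hermite polynomials with base larger than 1 are orthogonal for a whole family of lattice measures (Askey 1989; Ismail and Masson 1994), and they are eigenfunctions of finitely supported Markov kernels (Bryc *et al.* 2005). Filipović and Larsson (2016) raise a related question for geometric Brownian motion, which we do not address. We know of no earlier pair of distinct stationary one-dimensional diffusions with finite and equal mixed moments of all orders.

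Section 2 collects the facts that we need. Section 3 contains the main construction. We give a continuum of diffusions on $\mathbb R$ with drift $-x/2$, ρ-mixing coefficient $\mathrm e^{-t/2}$ and the same mixed moments (Theorem 3.1). From two of them we obtain positive ρ-mixing models of the form (1) which no moment of the returns can separate (Theorem 3.2). Their coefficients jump on a discrete set, so they do not meet the smoothness requirement of GJL.

Section 4 turns to smooth models. Under all the assumptions of GJL, no fixed order of moments is sufficient (Theorem 4.1). All orders together are sufficient, when they are finite, if the semigroup is hyperbounded (Theorem 4.2). By Theorem 3.2, this last hypothesis cannot be replaced by ρ-mixing. A computation on the law of one return is left to the Appendix.

## 2. Properties of stationary diffusions and of the returns

### 2.1. Notation and assumptions

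Let (1) have state space $(l,r)$, scale density $s$ and speed density $m=1/(a^2s)$. The assumptions of GJL on the diffusion are as follows.

(A1) $b$ is $C^1$, $a^2$ is $C^2$, $a>0$, and $a$ and $|b|$ grow at most linearly.

(A2) $s$ is non-integrable at both ends, and $m$ is integrable.

(A3) The initial law is the stationary law $\nu$, whose density, also written $\nu$, is proportional to $m$.

(A4) $am$ tends to 0 at both ends.

(A5) With $\gamma=a'-2b/a$, the function $1/\gamma$ has a limit at each end.

Under (A1)–(A5), the diffusion is ρ-mixing if and only if these two limits are finite (GJL, Proposition 2.8). For any stationary, ergodic and reversible diffusion, the ρ-mixing coefficient is $\mathrm e^{-\lambda t}$, where $\lambda$ is the spectral gap (GJL, Theorem 2.6).

We write $(P_t)$ for the transition semigroup. It is called *hyperbounded* if, for some $t_0>0$ and $\eta>0$, $P_{t_0}$ is bounded from $L^2(\nu)$ to $L^{2+\eta}(\nu)$.

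### 2.2. Piecewise smooth coefficients

We call $(b,a)$ *piecewise smooth* if a set of thresholds, with no accumulation point in $(l,r)$, cuts $(l,r)$ into intervals on which $a$ and $b$ are smooth and $a$ is positive, up to and including the thresholds. Equation (1) then has a weak solution, unique in law, up to its exit time (Karatzas and Shreve 1991, Section 5.5).

Suppose that $\nu$ is a positive probability density such that $p=a^2\nu$ is locally Lipschitz and

$$p'=2b\nu\quad\text{a.e.},\qquad \int_l\frac{\mathrm dx}{p(x)}=\int^r\frac{\mathrm dx}{p(x)}=\infty.\tag{2}$$

Then $1/p$ is a scale density and (A2) holds. The solution started from $\nu$ is stationary, ergodic and reversible. Its Dirichlet form is $\frac12\int f'^2p\,\mathrm dx$. The domain consists of the locally absolutely continuous $f\in L^2(\nu)$ for which this integral is finite, and $C^1_c(l,r)$ is a core (Chen and Fukushima 2012, Section 2.2.3).

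We shall bound the gap by a classical variance inequality (Cacoullos 1982; Klaassen 1985).

**Lemma 2.1.** *Assume (2). Let $\nu$ have mean $\mu$, and set $\tau(x)=\int_x^r(w-\mu)\nu(w)\,\mathrm dw$. If $\tau\leqslant Cp$, then $\lambda\geqslant1/(2C)$.*

**Proof.** By the Cauchy–Schwarz inequality and Fubini's theorem,

$$\operatorname{var}_\nu f\leqslant\iint_{w<w'}(w'-w)\Big(\int_w^{w'}f'^2\,\mathrm dx\Big)\nu(\mathrm dw)\,\nu(\mathrm dw')=\int f'^2\tau\,\mathrm dx.$$

The bound follows. Note that equality holds here for $f(x)=x$. □

### 2.3. Moments of the returns

Set $\overline V_i=\Delta^{-1}\int_{(i-1)\Delta}^{i\Delta}V_t\,\mathrm dt$. Given the volatility, the $Z_i$ are independent with laws $\mathcal N(0,\overline V_i)$. Suppose that $V_0$ has moments of all orders. Then a monomial in the $Z_i$ with an odd exponent has mean zero, and

$$\mathrm E\prod_iZ_i^{2k_i}=\prod_i\frac{(2k_i)!}{2^{k_i}k_i!}\ \mathrm E\prod_i\overline V_i^{\,k_i}.\tag{3}$$

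The *mixed moments of order $k$* of $(V_t)$ are the numbers $\mathrm E(V_{t_1}\cdots V_{t_k})$, where the times need not be distinct. By (3) and Fubini's theorem, those of order at most $K$ determine the mean of every polynomial of degree at most $2K+1$ in the returns, for every $\Delta$.

## 3. Diffusions with identical mixed moments

### 3.1. A family of mean reverting diffusions

Fix $q\in(0,1)$ and set

$$h=\arccos q,\qquad \xi(z)=(z-z^{-1})\cot h,\qquad x_u=\xi(q^{-u}),\quad u\in\mathbb R.$$

For $\theta\in[0,\frac12]$, the thresholds are the points $x_u$ with $u\in\mathbb Z-\theta$. We call $[x_u,x_{u+1})$ the *cell* $u$, and define

$$a_\theta^2(x)=q^{-2u}+x_u^2-x^2\qquad\text{for }x\text{ in the cell }u.\tag{4}$$

We check below that this is positive. Consider the equation

$$\mathrm dX_t=-\tfrac12X_t\,\mathrm dt+a_\theta(X_t)\,\mathrm dW_t.\tag{5}$$

**Theorem 3.1.** *For each $\theta\in[0,\frac12]$, the coefficients of (5) are piecewise smooth with at most linear growth, and (5) has a stationary reversible solution $X^\theta$. Moreover:*

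*(i) $X^\theta$ has moments of all orders, and its ρ-mixing coefficient is $\mathrm e^{-t/2}$.*

*(ii) For all $k$ and all $t_1,\dots,t_k$, the number $\mathrm E(X^\theta_{t_1}\cdots X^\theta_{t_k})$ does not depend on $\theta$.*

*(iii) If $\sigma_t=X_t^\theta$, then, for every $\Delta>0$, distinct values of $\theta$ give distinct laws to $Z_1$.*

In (iii) the volatility is signed and mean reverting, as in Stein and Stein (1991). We prove the first assertion and (i) now, (ii) in Section 3.2, and (iii) in the Appendix.

**Proof of the first assertion and of (i).** For $z\neq0$ and $0\leqslant y\leqslant h$, let

$$\chi(z,y)=\xi(z)\cos y+z\sin y.$$

Since $q=\cos h$, direct computation gives

$$\chi(z,0)=\xi(z),\quad\chi(z,h)=\xi(z/q),\quad\partial_y\chi(z,0)=z,\quad\partial_y\chi(z,h)=q/z.\tag{6}$$

Take $z=q^{-u}$. The sinusoid $\partial_y\chi$ is positive at both ends of an interval of length $h<\pi$, hence throughout it. So $x=\chi(q^{-u},y)$ defines a smooth coordinate $y\in[0,h)$ on the cell $u$. As $\chi^2+(\partial_y\chi)^2$ is constant in $y$, (4) says that $a_\theta(x)=\partial_y\chi(q^{-u},y)>0$. In particular,

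$$a_\theta(x_u+)=q^{-u},\qquad a_\theta(x_u-)=q^{u}.\tag{7}$$

On the cell $u$, $1+|x|$ is comparable to $q^{-|u|}$, uniformly in $u$. Hence $a_\theta(x)\leqslant C(1+|x|)$. Inside a cell we have $a_\theta a_\theta'=-x$, so the generator is

$$\tfrac12a_\theta^2\partial_x^2-\tfrac12x\,\partial_x=\tfrac12(a_\theta\partial_x)^2=\tfrac12\partial_y^2.\tag{8}$$

Define $\nu_\theta(x)=q^{u(u+1)}/(M_\theta a_\theta(x))$ on the cell $u$, where $M_\theta=h\sum_uq^{u(u+1)}$. All sums in $u$ run over $\mathbb Z-\theta$. Then

$$\int f\,\mathrm d\nu_\theta=\frac1{M_\theta}\sum_uq^{u(u+1)}\int_0^hf(\chi(q^{-u},y))\,\mathrm dy.\tag{9}$$

Thus $\nu_\theta$ is a probability with moments of all orders.

By (7), both one-sided limits of $p_\theta=a_\theta^2\nu_\theta$ at $x_u$ equal $q^{u^2}/M_\theta$. Inside the cells, $p_\theta'=-x\nu_\theta$. Since $q^{u^2}\to0$ as $u\to\pm\infty$, the law $\nu_\theta$ is centred and

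$$p_\theta(x)=\int_x^\infty w\,\nu_\theta(w)\,\mathrm dw,\qquad p_\theta(x_u)=q^{u^2}/M_\theta.\tag{10}$$

So (2) holds and $\tau=p_\theta$. Lemma 2.1 and its equality case give $\lambda=\frac12$. □

### 3.2. An algebra preserved by the resolvent

The idea is to compute the moments by formulae in the variable $z$, in which the lattice $\mathbb Z-\theta$ does not appear.

**Definition 3.1.** *Let $\mathscr R$ be the set of finite sums $F(z,y)=\sum_{j\in\mathbb Z}z^jF_j(y)$, with $F_j$ real and continuous on $[0,h]$, such that*

$$F(-q/z,\,h-y)=F(z,y).\tag{11}$$

*For $F\in\mathscr R$, the function $F^\theta$ on $\mathbb R$ is defined by*

$$F^\theta(\chi(q^{-u},y))=F(q^{-u},y),\qquad u\in\mathbb Z-\theta,\quad 0\leqslant y<h.$$

The set $\mathscr R$ is an algebra, $(FG)^\theta=F^\theta G^\theta$, and each $F^\theta$ has polynomial growth.

The function $\chi$ belongs to $\mathscr R$. Indeed, for $F=\chi$ both sides of (11) solve $f''=-f$. By (6) and $\xi(-1/z)=\xi(z)$, they have the same value and derivative at $y=0$. Of course, $\chi^\theta(x)=x$.

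**Lemma 3.1.** *For $F\in\mathscr R$, the integral $\int F^\theta\,\mathrm d\nu_\theta$ does not depend on $\theta$.*

**Proof.** Let $c_j=h^{-1}\int_0^hF_j\,\mathrm dy$ and $S_j=\sum_uq^{u(u+1)-ju}$. By (9), the integral is $\sum_jc_jS_j/S_0$. Replacing $u$ by $u+1$ gives

$$S_j=q^{2-j}S_{j-2}.$$

For even $j$, the ratio $S_j/S_0$ is therefore free of $\theta$. For odd $j>0$, applying the recursion $j$ times gives $S_j=q^jS_{-j}$, while (11) gives $c_{-j}=(-q)^jc_j$. The terms of indices $j$ and $-j$ cancel. □

Let $R_s^\theta=\int_0^\infty\mathrm e^{-st}P_t^\theta\,\mathrm dt$ be the resolvent of $X^\theta$ on $L^2(\nu_\theta)$.

**Lemma 3.2.** *For $F\in\mathscr R$ and $s>0$, there exists $G\in\mathscr R$ such that $R_s^\theta F^\theta=G^\theta$ for all $\theta$ simultaneously.*

**Proof.** Let $G_0$ solve

$$sG_0-\tfrac12\partial_y^2G_0=F,\qquad G_0(z,0)=G_0(z,h)=0.$$

It is obtained separately for each power of $z$, and it satisfies (11) by uniqueness. With $\omega=(2s)^{1/2}$, we look for

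$$G(z,y)=G_0(z,y)+\frac{U(z)\sinh\omega(h-y)+U(z/q)\sinh\omega y}{\sinh\omega h},$$

where $U$ is a Laurent polynomial with $U(-1/z)=U(z)$. Every such $G$ belongs to $\mathscr R$ and solves the same differential equation as $G_0$. Also $G(z,0)=U(z)=G(qz,h)$, so $G^\theta$ is continuous at the thresholds.

By (7), $G^\theta$ is $C^1$ for every $\theta$ as soon as

$$z^{-1}\partial_yG(z,0)=z\,\partial_yG(qz,h)\qquad\text{for all }z>0.\tag{12}$$

Set $D(z)=\partial_yG_0(z,0)$. From (11), $\partial_yG_0(qz,h)=-D(-1/z)$. Therefore (12) reads

$$\cosh(\omega h)\,U(z)-\Pi U(z)=\frac{\sinh\omega h}{\omega}\ \frac{z^{-1}D(z)+zD(-1/z)}{z+z^{-1}},\tag{13}$$

where

$$\Pi U(z)=\frac{z^{-1}U(z/q)+zU(qz)}{z+z^{-1}}.$$

Choose $k$ such that the exponents of $D$ lie in $[-k,k]$. Let $\mathscr P_k$ be the space of Laurent polynomials with exponents in $[-k,k]$ that are invariant under $z\mapsto-1/z$.

The numerator $z^{-1}D(z)+zD(-1/z)$ vanishes at $z=\pm\mathrm i$, the two fixed points of this map. It is thus divisible by $z+z^{-1}$. Numerator and denominator both change sign under $z\mapsto-1/z$, so the right-hand side of (13) lies in $\mathscr P_k$. The same argument with $D(z)$ replaced by $U(z/q)$ shows that $\Pi$ maps $\mathscr P_k$ into itself.

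A non-zero $U\in\mathscr P_k$ has a leading term $cz^j$ with $j\geqslant0$. Letting $z\to\infty$, we see that the leading term of $\Pi U$ is $cq^jz^j$. Since $\cosh\omega h>1\geqslant q^j$, the operator $\cosh\omega h-\Pi$ is injective on $\mathscr P_k$, hence bijective. So (13) has a solution, and it does not involve $\theta$.

For this choice, $G^\theta$ has a locally Lipschitz derivative, and Itô's formula applies. By (8),

$$\mathrm e^{-st}G^\theta(X_t^\theta)+\int_0^t\mathrm e^{-st'}F^\theta(X^\theta_{t'})\,\mathrm dt'$$

is a local martingale. It is a martingale because $a_\theta\partial_xG^\theta=\partial_yG$ has polynomial growth. Condition on $X_0^\theta$ and let $t\to\infty$. The first term tends to 0 in $L^1$ by stationarity, and we obtain $G^\theta=R_s^\theta F^\theta$. □

**Proof of Theorem 3.1(ii).** For $k\geqslant0$, the function

$$(t_1,\dots,t_k)\mapsto\mathrm E(X_0^\theta X^\theta_{t_1}X^\theta_{t_1+t_2}\cdots X^\theta_{t_1+\dots+t_k})$$

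is bounded and continuous on $[0,\infty)^k$. By the Markov property, its Laplace transform at $(s_1,\dots,s_k)$ is

$$\int x\,R^\theta_{s_1}\big(x\,R^\theta_{s_2}(\cdots x\,R^\theta_{s_k}x)\big)\,\mathrm d\nu_\theta.$$

Since $x=\chi^\theta$ and $\mathscr R$ is an algebra, Lemma 3.2 shows that the integrand is $F^\theta$ for a single $F\in\mathscr R$. Lemma 3.1 and the uniqueness of Laplace transforms complete the proof. □

**Remark.** The operator $\Pi$ is the kernel of the random walk formed by the successive distinct thresholds visited by $X^\theta$. This walk is not new. Up to scaling, it is the two-point kernel of Bryc *et al.* (2005, Corollary 1), and its invariant laws are the lattice measures of Ismail and Masson (1994). Reducing a differential equation on equal cells to a difference equation is also classical (von Below 1985). The additional point is (11), which extends the symmetry of the walk to the interior of the cells and survives both products and resolvents.

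### 3.3. Two positive volatility models

We now produce models in which $V$ itself is a diffusion with inaccessible boundaries. For $\theta\in\{0,\frac12\}$ and $v>0$, set

$$g_\theta(v)=a_\theta^2(v^{1/2}).$$

By (4), this is a positive sawtooth function with slope $-1$ between its jumps. Consider, on $(0,\infty)$,

$$\mathrm dV_t=\big(3g_\theta(V_t)-V_t\big)\,\mathrm dt+2\big(V_t\,g_\theta(V_t)\big)^{1/2}\,\mathrm dW_t.\tag{14}$$

**Theorem 3.2.** *For $\theta\in\{0,\frac12\}$, the coefficients of (14) are piecewise smooth with at most linear growth, and (14) has a stationary solution $V^\theta$ satisfying (A2)–(A4). Moreover:*

*(i) $V^\theta$ is ρ-mixing and has moments of all orders.*

*(ii) $V^0$ and $V^{1/2}$ have the same mixed moments of all orders.*

*(iii) For every $\Delta>0$, the two models give different laws to $Z_1$.*

**Proof.** The claims on the coefficients follow from those on $a_\theta$. By Itô's formula, $V=\widetilde X^2$, where

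$$\mathrm d\widetilde X_t=\Big(\frac{a_\theta^2(\widetilde X_t)}{\widetilde X_t}-\frac{\widetilde X_t}2\Big)\mathrm dt+a_\theta(\widetilde X_t)\,\mathrm dW_t\qquad\text{on }(0,\infty).\tag{15}$$

For our two values of $\theta$, the lattice $\mathbb Z-\theta$ is symmetric and $x_{-u}=-x_u$. By (4) and (7), $a_\theta$ and $\nu_\theta$ are even away from the thresholds. Let $m_2=\int x^2\,\mathrm d\nu_\theta$, which does not depend on $\theta$, and set

$$\widetilde\nu=2x^2\nu_\theta/m_2,\qquad\widetilde p=2x^2p_\theta/m_2,\qquad x>0.$$

By (10), this pair satisfies (2) for equation (15). The probability $\widetilde\nu$ has moments of all orders. On the cell $u$, $a_\theta\widetilde\nu$ is a fixed multiple of $x^2q^{u(u+1)}$, which tends to 0 at both ends. Conditions (A2)–(A4) are invariant under the change of variable $v=x^2$, so they hold for $V$.

For (i), we apply Lemma 2.1 to $\widetilde X$. Let $\widetilde\mu$ and $\widetilde\tau$ be associated with $\widetilde\nu$ as in that lemma. The ratio $\widetilde\tau/\widetilde p$ is continuous on $(0,\infty)$. Near 0, $\widetilde\tau(x)=\int_0^x(\widetilde\mu-w)\widetilde\nu(w)\,\mathrm dw=O(x^3)$, while $\widetilde p(x)$ is of order $x^2$. For large $x$ in the cell $u$, (10) gives

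$$\int_x^\infty w^3\nu_\theta(w)\,\mathrm dw\leqslant x_{u+1}^2\,p_\theta(x)+\sum_{j\geqslant1}x_{u+j+1}^2\,p_\theta(x_{u+j}).$$

Here $x_{u+j+1}\leqslant Cq^{-j}x$ for $j\geqslant0$. For $j\geqslant1$,

$$p_\theta(x_{u+j})\leqslant q^{j^2-1}p_\theta(x_{u+1})\leqslant q^{j^2-1}p_\theta(x).$$

The integral is therefore $O(x^2p_\theta(x))$. Hence $\widetilde\tau/\widetilde p$ is bounded, and the gap is positive.

For (ii), start (5) at $x>0$ and let $T_0$ be the hitting time of 0. By linear growth, $\mathrm e^{t/2}X_t1_{\{t<T_0\}}/x$ is a non-negative martingale. By Girsanov's theorem, under the law that it defines, $X$ stays positive and solves (15). The semigroup of (15) is thus

$$\widetilde P_tf(x)=\mathrm e^{t/2}x^{-1}\,\mathrm E_x\big[X_tf(|X_t|);\ t<T_0\big].$$

Started from 0, the solution of (5) is symmetric. By the strong Markov property, the restriction $t<T_0$ can therefore be dropped whenever $xf(|x|)$ has polynomial growth. This class of odd functions is preserved by $P_t^\theta$. Iterating and integrating against $\widetilde\nu$, we get, for $t_1\leqslant\dots\leqslant t_k$,

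$$\mathrm E(V^\theta_{t_1}\cdots V^\theta_{t_k})=\frac{\mathrm e^{(t_k-t_1)/2}}{m_2}\ \mathrm E\Big[X^\theta_{t_1}X^\theta_{t_k}\prod_{i=1}^k(X^\theta_{t_i})^2\Big].$$

Theorem 3.1(ii) gives (ii). Part (iii) is proved in the Appendix. □

**Remark.** Let $q\to1$, so that $h\to0$ and $\cot h\to\infty$. On the cells meeting a fixed compact set, $z=q^{-u}$ tends uniformly to 1. Since $a_\theta=z\cos y-\xi(z)\sin y$ and $|\xi(z)\sin y|\leqslant|z-z^{-1}|$, we have $a_\theta\to1$ locally uniformly. Both pairs of coefficients in (14) therefore converge locally uniformly to those of

$$\mathrm dV_t=(3-V_t)\,\mathrm dt+2V_t^{1/2}\,\mathrm dW_t.$$

This is a Heston (1993) model, one of those which GJL estimate from three moments.

### 3.4. Consequences for empirical moments

Let $\varphi$ be a vector of polynomials in $d$ variables, and set

$$\widehat m_n=\frac1n\sum_{i=0}^{n-d}\varphi(Z_{i+1},\dots,Z_{i+d}).$$

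**Corollary 3.1.** *Consider the models of Theorem 3.1(iii), or those of Theorem 3.2. For all $\Delta$, $d$ and $\varphi$, the following do not depend on $\theta$:*

*(i) the moments of $\widehat m_n$, for each $n$;*

*(ii) its almost sure limit $m_\varphi$;*

*(iii) the Gaussian limit law, possibly degenerate, of $n^{1/2}(\widehat m_n-m_\varphi)$.*

*In particular, no fixed continuous function of $\widehat m_n$ estimates $\theta$ consistently. By contrast, any two values of $\theta$ give different limits to $n^{-1}\sum_{i=1}^n\cos(\kappa Z_i)$ for a suitable $\kappa$.*

**Proof.** By (3), the joint moments of the returns do not depend on $\theta$. The returns are α-mixing at an exponential rate by GJL, Propositions 3.1 and 3.2. Those proofs use conditional independence and the Markov property of the hidden process, but no smoothness. The ergodic theorem and Ibragimov's central limit theorem then apply, as in GJL, Section 3.3, and the limiting covariance is a series of joint moments. The last assertion holds because the laws of $Z_1$ are symmetric and distinct. □

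## 4. Smooth models

### 4.1. No fixed order is sufficient

**Theorem 4.1.** *For every integer $K\geqslant1$, there is an uncountable family of diffusions $V$ on $(1,3)$ with the following properties:*

*(i) Each has bounded real-analytic coefficients, satisfies (A1)–(A5), and is ρ-mixing and hyperbounded.*

*(ii) Their stationary laws are pairwise distinct.*

*(iii) Their mixed moments of orders $1,\dots,K$ coincide.*

The proof uses widely separated frequencies, a device familiar from the study of higher-order autocorrelations (see Chazan and Weiss 1970).

**Proof.** Let $\Xi$ be the stationary solution of $\mathrm d\Xi_t=\cot\Xi_t\,\mathrm dt+\mathrm dW_t$ on $(0,\pi)$, that is, Brownian motion conditioned to stay in this interval. Its stationary density is $(2/\pi)\sin^2x$. On even $2\pi$-periodic functions, its semigroup is

$$P_tf=\frac{\mathrm e^{t/2}}{\sin x}\,Q_t(f\sin),\qquad\text{where }Q_t\mathrm e^{\mathrm inx}=\mathrm e^{-n^2t/2}\mathrm e^{\mathrm inx}.$$

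The orthonormal eigenfunctions $\sin nx/\sin x$ are bounded by $n$, so $P_t$ maps $L^2$ boundedly into $L^\infty$ for $t>0$.

Let $N=2K+3$. For a sequence of signs $\varepsilon=(\varepsilon_j)_{j\geqslant1}$, define

$$f_\varepsilon(x)=2-\cos x+\sin^2x\sum_{j\geqslant1}\varepsilon_j\,\mathrm e^{-N^j}\cos(N^jx),\qquad V_t=f_\varepsilon(\Xi_t).$$

The function $f_\varepsilon$ is analytic, and

$$\Big|\frac{f_\varepsilon'(x)}{\sin x}-1\Big|\leqslant\sum_{n\geqslant5}(n+2)\mathrm e^{-n}<\frac1{10}.$$

So $f_\varepsilon$ is an increasing diffeomorphism from $(0,\pi)$ onto $(1,3)$. At $v=f_\varepsilon(x)$, the coefficients of $V$ are $a=f_\varepsilon'$ and $b=\frac12f_\varepsilon''+f_\varepsilon'\cot x$. They are bounded and analytic. Conditions (A2) and (A3) are inherited from $\Xi$. Moreover, $am$ is proportional to $\sin^2x$ and $\gamma=-2\cot x$. This proves (i).

The law of $V_0$ determines the increasing map $f_\varepsilon$, hence $\varepsilon$. This proves (ii).

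For $k\leqslant K$ and $t_1\leqslant\dots\leqslant t_k$,

$$\mathrm E(V_{t_1}\cdots V_{t_k})=\frac{\mathrm e^{(t_k-t_1)/2}}\pi\int_{-\pi}^\pi\sin x\cdot f_\varepsilon\,Q_{t_2-t_1}\big(f_\varepsilon\cdots Q_{t_k-t_{k-1}}(f_\varepsilon\sin)\big)\,\mathrm dx.$$

Expand every factor in complex exponentials; the series converge absolutely. A term contributes only if its total frequency $n_0+\sum_{j\geqslant1}n_jN^j$ is zero. Here $n_j$ is the number of factors $\mathrm e^{\mathrm iN^jx}$ minus the number of factors $\mathrm e^{-\mathrm iN^jx}$, and $n_0$ collects the remaining frequencies.

We have $|n_0|\leqslant2k+2<N$ and $|n_j|\leqslant k<N$. Successive reductions modulo $N$ force all the $n_j$ to vanish. Each $\varepsilon_j$ then occurs an even number of times, which proves (iii). □

### 4.2. Identification under hyperboundedness

The next result allows any number of hidden factors. By a *reversible volatility model* we mean $V_t=v(\Xi_t)$, where $v\geqslant0$ is measurable and $\Xi$ is a stationary, reversible, right-continuous Markov process on a Polish space.

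**Theorem 4.2.** *Let $V=v(\Xi)$ and $V'=v'(\Xi')$ be reversible volatility models with moments of all orders, and assume that $\Xi$ is hyperbounded. Suppose that, for one $\Delta>0$, the returns satisfy*

$$\mathrm E\prod_{i\in I}Z_i^2=\mathrm E\prod_{i\in I}Z_i'^2\qquad\text{for every finite set }I.\tag{16}$$

*Then $V$ and $V'$ have the same finite-dimensional distributions.*

We use the following theorem of Stein (1970, Chapter III); see also Davies (1989, Theorem 1.4.2). For $1<r<\infty$, a symmetric Markov semigroup on $L^r$ extends analytically to the sector

$$|\arg z|<\frac\pi2\Big(1-\Big|\frac2r-1\Big|\Big),\tag{17}$$

and is bounded on each ray of this sector. We also use the observation of Hansen and Scheinkman (1995) that a self-adjoint semigroup is determined by its value at one positive time.

**Proof.** Let $H=L^2(\nu)$, with complex scalars, where $\nu$ is the law of $\Xi_0$. Primes refer to the second model. We write $v$ also for multiplication by $v$, and set

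$$P=P_\Delta,\qquad T=\frac1\Delta\int_0^\Delta P_t\,v\,P_{\Delta-t}\,\mathrm dt.$$

By Hölder's inequality, $v$ and $T$ are bounded from $L^{r_1}$ to $L^{r_2}$ whenever $1\leqslant r_2<r_1<\infty$. So $P$ and $T$ preserve $\bigcap_{r<\infty}L^r$, and they are symmetric on this space.

*Step 1: an isometry.* We have $Tf(x)=\mathrm E_x[\overline V_1f(\Xi_\Delta)]$. For a word $w$ in the letters $P,T$, the number $\langle w1,1\rangle$ is therefore one of the moments (16). By symmetry, so is $\langle w_11,w_21\rangle$ for any two words.

Let $H_0$ be the closed span of the vectors $w1$. The map $w1\mapsto w'1$ extends to an isometry $U:H_0\to H'$. Set $U=0$ on $H_0^\perp$. The self-adjoint operator $P$ preserves $H_0$ and $H_0^\perp$, so $UP=P'U$. Approximating $x^{t/\Delta}$ uniformly on $[0,1]$ by polynomials, we obtain

$$UP_t=P_t'U,\qquad t\geqslant0.\tag{18}$$

*Step 2: regularization.* Choose a power $S$ of $P$ which is bounded from $H$ to $L^{2+\eta}$. Then $vS$ and $TS$ are bounded on $H$. The adjoint of $TS$ acts as $ST$ on the vectors $w1$. So $TS$ and its adjoint both preserve $H_0$, and $TS$ preserves $H_0^\perp$.

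It follows that $UTS=T'US$ on $H$. Indeed, this holds on the vectors $w1$, both sides are continuous from $H$ to $L^1(\nu')$, and both vanish on $H_0^\perp$.

The operator $J=UvS-v'US$ is bounded from $H$ to $L^r(\nu')$ for every $r\in(1,2)$. By (18), the preceding identity becomes

$$\int_0^\Delta P_t'\,J\,P_{\Delta-t}\,\mathrm dt=0.\tag{19}$$

*Step 3: $J=0$.* Fix $\Lambda>0$, and restrict $J$ to the spectral subspace $H_\Lambda$ of the generator for $[-\Lambda,0]$. On $H_\Lambda$, $P_z$ is defined for all complex $z$, and $\|P_{-z}\|\leqslant\mathrm e^{\Lambda\operatorname{Re}z}$ when $\operatorname{Re}z\geqslant0$.

Set $\Phi(t)=P_t'JP_{-t}$. By (19), $\int_t^{t+\Delta}\Phi=0$ for all $t\geqslant0$. Being strongly continuous, $\Phi$ has period $\Delta$. For $\omega\in(2\pi/\Delta)\mathbb Z$, let $J_\omega=\int_0^\Delta\mathrm e^{-\mathrm i\omega t}\Phi(t)\,\mathrm dt$. Then $J_0=0$, and periodicity gives

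$$J_\omega=\mathrm e^{-\mathrm i\omega z}P_z'\,J_\omega\,P_{-z}$$

for $z>0$. By analyticity, this holds throughout the sector (17).

If $\omega\neq0$, take $r<2$ so close to 2 that the sector contains the ray $z=t(1-2\mathrm i\Lambda/\omega)$, $t>0$. For the operator norm from $H_\Lambda$ to $L^r(\nu')$, we get $\|J_\omega\|\leqslant C\mathrm e^{-\Lambda t}\|J_\omega\|$ for all $t>0$. So $J_\omega=0$.

All Fourier coefficients of $\Phi$ vanish, and $J=\Phi(0)=0$ on $H_\Lambda$. The union of these subspaces is dense, so $J=0$.

*Step 4: conclusion.* The range of $S$ is dense in $L^{2+\eta}$. Indeed, if $g$ in the dual space annihilates it, then $Sg=0$, so $P_tg=0$ for large $t$. By analyticity $P_tg=0$ for all $t>0$, and $g=0$.

Thus $J=0$ implies $Uvf=v'Uf$ for every $f\in L^{2+\eta}$. For non-real $\zeta$, apply this to $(v-\zeta)^{-1}f$. We obtain

$$U(v-\zeta)^{-1}=(v'-\zeta)^{-1}U$$

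on $L^{2+\eta}$, hence on $H$. By the Stone–Weierstrass theorem, $U\psi(v)=\psi(v')U$ for all $\psi\in C_0(\mathbb R)$.

Together with (18), this shows that $U$ maps $\psi_0(v)P_{t_1}\psi_1(v)\cdots P_{t_k}\psi_k(v)1$ to the corresponding function of the second model. Finally, $\langle Uf,1\rangle=\langle f,1\rangle$ for all $f\in H$, because $1\in H_0$ and $U1=1$. The finite-dimensional distributions agree. □

In particular, for each $\Delta$, any two of the models in Theorem 4.1 are separated by some moment of the returns of higher degree.

### 4.3. Two examples

Let $V=\exp\Xi$, where $\Xi$ is a stationary Ornstein–Uhlenbeck process. Its semigroup is hyperbounded (Nelson 1973). Theorem 4.2 therefore identifies this model from the moments of its returns, although the law of $V_0$ is not determined by its own moments.

Next, let $\mathrm dV_t=\alpha(\beta-V_t)\,\mathrm dt+cV_t^{1/2}\,\mathrm dW_t$, with $\alpha,c>0$ and $\alpha\beta\geqslant c^2/2$. The process $2V^{1/2}/c$ has unit diffusion coefficient and a drift whose derivative is at most $-\alpha/2$. It is hyperbounded by the Bakry–Émery criterion (Bakry *et al.* 2014, Chapter 5), so Theorem 4.2 applies. For $(\alpha,\beta,c)=(1,3,2)$, Section 3.3 shows that this identifiability is lost under perturbations of the coefficients that are arbitrarily small on any given compact set.

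One case is not settled here. We do not know whether two distinct diffusions satisfying the smoothness assumption (A1), together with (A2) and (A3), can have finite and equal mixed moments of all orders. By Theorem 4.2, neither could be hyperbounded.

## Appendix

We prove part (iii) of Theorems 3.1 and 3.2. By (4) and (7), $a_\theta$ is continuous at 0, and $\ell_\theta=a_\theta(0)$ satisfies

$$\ell_\theta^2=\frac{q^{2\theta}+q^{2-2\theta}-2q^2}{1-q^2}.$$

This is strictly decreasing in $\theta\in[0,\frac12]$. It is therefore enough to recover $\ell_\theta$ from the law of $Y_\Delta=\Delta^{1/2}Z_1$.

**Lemma A.1.** *Set $\delta=1$ in the models of Theorem 3.1(iii) and $\delta=3$ in those of Theorem 3.2. Then*

$$\lim_{\kappa\to\infty}\kappa^{-1}\log\mathrm E\cos(\kappa Y_\Delta)=-\delta\ell_\theta\Delta/2.$$

**Proof.** Write $a=a_\theta$ and $\ell=\ell_\theta$. Let $(\nu,p)$ stand for $(\nu_\theta,p_\theta)$ if $\delta=1$, and for $(\widetilde\nu,\widetilde p)$ if $\delta=3$. In both cases,

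$$\nu(x)\sim C|x|^{\delta-1}\quad\text{as }x\to0,\qquad (xp)'/\nu=\delta a^2-x^2.\tag{20}$$

By conditioning on the volatility and the Feynman–Kac formula,

$$\mathrm E\cos(\kappa Y_\Delta)=\mathrm E\exp\Big(-\frac{\kappa^2}2\int_0^\Delta V_t\,\mathrm dt\Big)=\langle\mathrm e^{-\Delta A_\kappa}1,1\rangle,$$

where $A_\kappa$ is the self-adjoint operator on $L^2(\nu)$ with form

$$\mathscr E_\kappa(f)=\frac12\int(a^2f'^2+\kappa^2x^2f^2)\,\mathrm d\nu.$$

For the lower bound, take $f=\exp(-\kappa x^2/(2\ell))$, so that $0\leqslant f\leqslant1$. Positivity of the semigroup and Jensen's inequality for the spectral measure give

$$\langle\mathrm e^{-\Delta A_\kappa}1,1\rangle\geqslant\langle\mathrm e^{-\Delta A_\kappa}f,f\rangle\geqslant\|f\|^2\exp\big(-\Delta\mathscr E_\kappa(f)/\|f\|^2\big).$$

By (20) and Laplace's method, $\|f\|^2$ is of order $\kappa^{-\delta/2}$ and $\mathscr E_\kappa(f)/\|f\|^2\sim\delta\ell\kappa/2$. This gives the lower bound.

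For the upper bound, fix $\epsilon\in(0,1)$. Let $\phi$ be smooth, with $0\leqslant\phi\leqslant1$ and $\phi=1$ near 0. Take its support compact and so small that $(1-\epsilon)a^2\leqslant\ell^2$ on it. Set $w=(1-\epsilon)x\phi(x)/\ell$, so that $a^2w^2\leqslant(1-\epsilon)x^2$.

For $f\in C_c^1$, expand $\int(f'+\kappa wf)^2p\,\mathrm dx\geqslant0$ and integrate the cross term by parts. This yields

$$2\mathscr E_\kappa(f)\geqslant\int\Big(\kappa\frac{(pw)'}\nu+\epsilon\kappa^2x^2\Big)f^2\,\mathrm d\nu.$$

By (20), $(pw)'/\nu$ is bounded and tends to $(1-\epsilon)\delta\ell$ at 0. For large $\kappa$, the bracket is thus at least $(1-2\epsilon)\delta\ell\kappa$ almost everywhere. Since $C_c^1$ is a core,

$$\langle\mathrm e^{-\Delta A_\kappa}1,1\rangle\leqslant\exp\big(-(1-2\epsilon)\delta\ell\kappa\Delta/2\big).$$

Letting $\epsilon\to0$ completes the proof. □
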